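\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\est}{\mathrm{est}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}

\title{Online Logistic Regression over Exponentially Many Classes\\
with Two Negative Samples per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms with logarithmic regret for online multiclass logistic regression
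normalize the softmax over all $K$ classes in every round. We show that this is
unnecessary. For a softmax model with $D$ parameters and scores bounded by $B$,
we give a learner that accesses the classes only by sampling from the model. It
predicts by choosing among three samples and learns from two more. Its expected
regret over $T$ adversarial rounds is $O(D\log^2(KT)\log(BT))$, and it performs
$O(D\log(BT))$ arithmetic operations per round, plus a total of
$\poly(D)$ times logarithmic factors over the whole run. If that many evaluations
of the partition function are also allowed in total, the regret becomes
$O(D\log^2T\log(BT))$, with no dependence on $K$. For linear predictors on
$\R^d$, this answers the question of \citet{akz}, who asked for an efficient
algorithm whose regret scales with the algebraic dimension of the comparator
class. It also removes their linear dependence on $B$ and, at long horizons,
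lowers the time per round from $\tilde O(d^2K^3)$ to $\tilde O(dK)$.
\end{abstract}

\section{Introduction}

Multiclass logistic regression gives a label $y$ a probability proportional to
$\exp\ip{\theta,\phi(x,y)}$. In many of its uses the number $K$ of labels is far
larger than the number $D$ of parameters. In conditional random fields
\citep{crf}, for instance, a label is a tag sequence, a tree or a matching, and
$K$ is exponential in the size of the input. Summing over labels is then the main
cost, and may be intractable. A common remedy is to contrast the observed label
with a few \emph{negative samples} \citep{hinton,bengio,nce}. We ask how much
regret this remedy has to cost in the online problem.

With access to the full softmax, the history is as follows. Let $d$ be the
dimension of the inputs, $B$ the norm bound and $T$ the horizon. Online Gradient
Descent \citep{ogd} has regret of order $\sqrt T$. Online Newton Step \citep{ons}
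and its faster versions \citep{lightons,nons} have regret logarithmic in $T$ but
exponential in $B$, and no proper learner is both logarithmic in $T$ and
polynomial in $B$ \citep{hkl}. Bayesian mixtures are improper and achieve
$O(D\log(BT))$ \citep{kakadeng,foster}, where $D$ is the algebraic dimension of
the comparator class. They are slow: the recent binary implementation of
\citet{dcz} takes total time $\tilde O(B^3T^5)$. At the price of a factor $B$ in
the regret, AIOLI \citep{aioli} handles two classes in roughly quadratic time per
round, and FOLKLORE \citep{akz} extends this to $K$ classes. The Gaussian
forecaster GAF \citep{gaf} allows general feature maps, but its implementation
takes time $T^3$ per round.

The regret of FOLKLORE scales with $dK$ however small the comparator class is.
\citet{akz} close their paper by asking for an equally efficient algorithm whose
regret scales with $D$. The gap between $D$ and $dK$ is widest when there are too
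many classes to list, so a full answer should remove $K$ from the running time as
well. Gradient descent does so easily, since one negative sample gives an unbiased
gradient. The logarithmic bounds above rely on accurate losses, gradients or
Hessians, and estimating these to accuracy $1/\poly(T)$ takes $\poly(T)$ samples
per round.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & Regret & Time per round & $O(1)$ samples suffice\\
\hline
OGD & $B\sqrt T$ & $dK$ & yes\\
\citet{foster} & $D$ & $\poly(d,K,B,T)$ & \\
\citet{dcz}, $K=2$ & $d$ & $\poly(d)B^3T^4$ & \\
GAF & $dKB^2$ & $d^2K^3+K^2T^3$ & \\
FOLKLORE & $dKB$ & $d^2K^3+BK^2$ & \\
Algorithm~\ref{alg:simple} & $DB+\min\{D,K\}B^2$ & $DK(d+D)$ & yes\\
TRIO (Algorithm~\ref{alg:trio}) & $D$ & $dK$ & yes\\
\hline
\end{tabular}
\caption{Bounds in $\tilde O(\cdot)$ for linear predictors with explicit output,
each for the norm used in the cited paper. Algorithm~\ref{alg:simple} takes time
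$d^2K^2$ when $D=dK$. TRIO spends a further $\tilde O(dK\,\poly(D))$ over the whole
run.}
\label{tab}
\end{table}

In this paper we show that a constant number of samples is enough. Our algorithm,
TRIO, draws three labels from its current model and outputs one of them with
slightly unequal probabilities. After the true label arrives, it draws two
negative samples. It never evaluates a loss, a gradient or a normalizing constant,
yet its expected regret is within a factor $O(\log^2(KT))$ of the bound for the
Bayesian mixture. When $\log K$ is itself large, a total of
$\tilde O(\poly(D))$ loss evaluations reduces this factor to $O(\log^2T)$. At long
horizons the arithmetic per round is that of gradient descent, up to a logarithm.
Table~\ref{tab} shows what this gives for ordinary linear predictors.

The starting point is the linear term in the regularizer of FOLKLORE. Its effect
is to add $\frac14\norm{\phi(k)-\bar\phi}^2_{A^{-1}}$ to the logit of class $k$,
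where $\bar\phi$ is the predicted mean feature and $A$ is the accumulated
curvature. The flattened leader of \citet{flat} makes a similar correction. We
observe that such a bonus can be paid inside a random triple of labels, where
normalizing is trivial. Its cost then depends only on the distance between the two
negative samples, and the same two samples certify enough curvature to cover it.

Several ingredients are borrowed. The sampled partition function is due to
\citet{geyer}, and its multi-sample Jensen bound appears in \citet{iwae}. We cut a
log-concave distribution near its mean as in \citet{bv}, keep curvature terms with
probability proportional to their leverage as in \citet{cmp}, and estimate norms
from a fixed pool of random directions as in \citet{cn}. Subsampling of rounds is
used in label-efficient prediction \citep{cls} and in the bandit reduction of
\citet{akz}.

Our guarantees hold in expectation, while that of FOLKLORE is deterministic. The
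constants of TRIO are large, and its additive cost comes from log-concave sampling
and has high degree, so we do not claim that it is practical. We therefore first
give a short algorithm with small constants, which already answers the question of
\citet{akz} up to an additive term quadratic in $B$.

\section{Problem setting and notation}
\label{sec:setting}

We write $\norm\cdot$ for the Euclidean norm, $\norm v_A^2=\ip{v,Av}$, and
$[x]=\max\{-1,\min\{1,x\}\}$ for real $x$. The comparator class
$\Theta\subset\R^D$ is compact and convex, and comes with a membership test. It
contains the unit ball and is contained in the ball of radius $\rho$. The horizon
$T\ge2$ is known.

\paragraph{Online multiclass logistic regression.}
In round $t$ nature reveals an input. The input determines a set of at most $K$
labels and features $\phi_t(y)\in\R^D$ with $\norm{\phi_t(y)}\le1$. We assume
$|\ip{\theta,\phi_t(y)}|\le B$ for $\theta\in\Theta$, where $1\le B\le\rho$. The
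model is
\[
p_{t,\theta}(y)=\frac{\exp\ip{\theta,\phi_t(y)}}{\sum_{y'}\exp\ip{\theta,\phi_t(y')}}.
\]
The learner announces a distribution $q_t$ over labels, and nature then picks
$y_t$. With $\ell_t(\theta)=-\log p_{t,\theta}(y_t)$, the regret is
\[
\Reg(\theta)=\sum_{t=1}^T\big(-\log q_t(y_t)-\ell_t(\theta)\big).
\]
Nature may see $q_t$ and the learner's entire state, but not its future coin
tosses. We bound $\E\,\Reg(\theta)$ for every fixed $\theta\in\Theta$. If the
sequence is chosen in advance, this includes the best $\theta$ in hindsight. We
drop the index $t$ from $p_{t,\theta}$ and $\phi_t$ when it is clear.

\paragraph{Access by samples.}
One \emph{sample at $\theta$} is a label $y\sim p_{t,\theta}$ together with
$\phi_t(y)$. The learner also receives $\phi_t(y_t)$. It specifies $q_t$ by a
procedure that draws from $q_t$, and all our cost bounds include running this
procedure once per round. Section~\ref{sec:linear} treats explicit logits. Real
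arithmetic and uniform or Gaussian random numbers have unit cost.

For an ordered triple of labels $(y,y',y'')$ we always write
\begin{equation}\label{eq:triple}
g'=\phi(y')-\phi(y),\qquad g''=\phi(y'')-\phi(y),\qquad
g=\tfrac12(g'+g''),\qquad v=g'-g''.
\end{equation}
If $y=y_t$ and $y',y''$ are samples at $\mu$, then $\E g=\nabla\ell_t(\mu)$.

\section{Main result}

Call $u(y;y',y'')\in[-\frac12,\frac12]$ a \emph{bias} if it is symmetric in
$y',y''$ and
\[
u(y;y',y'')+u(y';y'',y)+u(y'';y,y')=0.
\]
To \emph{choose among three at $\mu$}, draw three independent samples at $\mu$ and
output each with probability $(1+u)/3$, where $u$ is evaluated with that sample in
the first position. By symmetry, the output equals $y$ with probability
\begin{equation}\label{eq:choice}
p_\mu(y)\big(1+\E_{y',y''\sim p_\mu}u(y;y',y'')\big).
\end{equation}
Since $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$, Jensen's inequality gives
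\begin{equation}\label{eq:log}
\log(1+\E u)\ge\E(u-u^2).
\end{equation}

\paragraph{Quadratic surrogates.}
Algorithm~\ref{alg:simple} is the simplest use of this rule. Its function $u$ is a
bias: both squared norms are at most $\frac12$, and the squared medians of a
triangle sum to three quarters of its squared sides.

\begin{algorithm}[ht]
\caption{Choice among three with quadratic surrogates}\label{alg:simple}
Set $\Gamma=2+2B+\log K$, $A_0=8I$ and $\mu_1=0$. In round $t$:
\begin{enumerate}[nosep]
\item Predict by choosing among three at $\mu_t$, with
$u=\norm g^2_{A_{t-1}^{-1}}-\frac34\norm v^2_{A_{t-1}^{-1}}$.
\item Receive $y_t$. Draw new samples $y',y''$ at $\mu_t$ and form $g_t,v_t$ from
$(y_t,y',y'')$.
\item Set $A_t=A_{t-1}+v_tv_t^\top/\Gamma$ and $\mu_{t+1}=\mu_t-A_t^{-1}g_t$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:simple}
Algorithm~\ref{alg:simple} uses five samples and $O(D^2)$ operations per round,
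and for every $\theta\in\Theta$,
\[
\E\,\Reg(\theta)\le4\rho^2+2(2+2B+\log K)\,D\log(1+T).
\]
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. TRIO removes both the polynomial
dependence on the norm and the $D^2$ cost. It replaces the quadratic by a
log-concave distribution $\pi$ on $\Theta$, which it revises only at the ends of
\emph{epochs}. Its parameters depend on a number $L\ge1$ specified below:
\[
a=10^5,\qquad h=aL,\qquad \tau=a^2h^2,\qquad
\cR=\tau D\log(4BT)+4,\qquad M=\lceil800a\cR\rceil .
\]

\paragraph{Sketches.}
Let $\norm z_\pi=h^{-1}\sqrt{\Var_{\theta\sim\pi}\ip{z,\theta}}$. A \emph{sketch}
of $\pi$ is a point $\mu\in\Theta$ and a finite list of vectors such that, for all
$z\in\R^D$ and for $s$ uniform in the list,
\begin{equation}\label{eq:sketch}
|\ip{z,\mu-\E_\pi\theta}|\le\frac{\norm z_\pi}{a^2},\qquad
\E_s\ip{z,s}^2\le25\norm z_\pi^2,\qquad
\Pr_s\big(|\ip{z,s}|\ge\norm z_\pi\big)\ge\frac34 .
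\end{equation}
Let $\est(z)$ be the median of $|\ip{z,s}|$ over $O(\log(BT))$ new draws of $s$.
With high probability,
\begin{equation}\label{eq:est}
\norm z_\pi\le\est(z)\le10\norm z_\pi .
\end{equation}
Within an epoch the algorithm keeps a sum $G$ of sampled gradients. For a vector
$s$ in the list it uses
\begin{equation}\label{eq:bias}
u_s=\frac1a\Big([\ip{G,s}]\,\frac{[\ip{g',s}]+[\ip{g'',s}]}2
+20\big([\ip{g',s}]^2+[\ip{g'',s}]^2-2[\ip{v,s}]^2\big)\Big).
\end{equation}
The first term stands in for the movement of the model since the epoch began, and
the second is the bonus. Each sums to zero over the three rotations of the triple,
because $[\cdot]$ is odd. As $|u_s|\le41/a$, it follows that $u_s$ is a bias.

\paragraph{The fallback.}
With probability $1/T$ the prediction is drawn from a fallback distribution $b$.
Once $y_t$ is known, we need a convex function $\Lambda$ on $\Theta$ with
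\begin{equation}\label{eq:fallback}
\frac{b(y_t)}{2T\,p_\theta(y_t)}\ge e^{\Lambda(\theta)-L}
\quad\text{for all }\theta\in\Theta,
\qquad\qquad \E_\pi e^{-\Lambda}\le8 .
\end{equation}
There are two versions.
\begin{enumerate}[label=(\alph*)]
\item \emph{Samples only.} Let $b=p_0$ be the uniform distribution, $\Lambda=0$ and
$L=\log(2T)+\min\{2B,\log K\}$.
\item \emph{Samples and rare evaluations.} Let $\bar b=\E_{\theta\sim\pi}p_\theta$
and $L=\log(2T)$. We use a mixture $b$ of the $p_\theta$, $\theta\in\Theta$, with
$b\ge\bar b/2$. We set $\Lambda=\ell_t+\log\hat b$ for an estimate $\hat b$ with
$\bar b(y_t)/8\le\hat b\le\bar b(y_t)/2$. This version needs to evaluate the losses
of some stored rounds.
\end{enumerate}
Both satisfy \eqref{eq:fallback}. Appendix~\ref{app:impl} constructs the sketches,
$b$ and $\hat b$.

\begin{algorithm}[ht]
\caption{TRIO}\label{alg:trio}
To \emph{open an epoch}: fix $\pi\propto e^{-V/\tau}$ on $\Theta$, compute a sketch
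of $\pi$, and set $G=0$.\\
Start in stage $i=0$ with the function $V=0$, and open an epoch. In round $t$:
\begin{enumerate}[nosep]
\item Predict as follows. With probability $1/T$ draw from $b$. Otherwise draw $s$
and choose among three at $\mu$ with bias $u_s$.
\item Receive $y_t$. The round is \emph{active} with probability $2^{-i}$. If it is
not, go to the next round.
\item Draw new samples $y',y''$ at $\mu$ and form \eqref{eq:triple} from
$(y_t,y',y'')$. Compute $\est(g')$ and $\est(g'')$, and name the samples so that
$\est(g')\ge\est(g'')$.
\item If $\est(g')>1$, the round is \emph{far}. Set
$f_t(\theta)=\max\{\ip{g',\theta-\mu}-1,\ \Lambda(\theta)-L\}$.
\item Otherwise the round is \emph{near}. Let $w=\est(v)$. If $w^2<1/T$ let
$\xi=0$, and otherwise draw $\xi\sim\mathrm{Ber}(\min\{1,w^2/\tau\})$. Set
$G\leftarrow G+g$ and
\[
f_t(\theta)=\ip{g,\theta-\mu}+
\begin{cases}
\frac{\tau}{w^2}\log\cosh\frac{\ip{v,\theta-\mu}}2&\text{if }\xi=1,\\
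0&\text{if }\xi=0.
\end{cases}
\]
\item Set $V\leftarrow V+f_t$. The epoch is \emph{complete} if the round is far, or
$\xi=1$, or $\est(G)>1$.
\item If the epoch is complete and is the $M$-th of its stage, set
$i\leftarrow i+1$ and $V\leftarrow0$. After any complete epoch, open a new one.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $\theta\in\Theta$, TRIO has $\E\,\Reg(\theta)\le\cR+2$. This is
\[
O\Big(D\big(\log T+\min\{B,\log K\}\big)^2\log(BT)\Big)\ \text{in version (a)},
\qquad
O\big(D\log^2T\log(BT)\big)\ \text{in version (b)}.
\]
\end{theorem}

The cost is given by the next theorem, which is proved in Appendix~\ref{app:impl}.

\begin{theorem}\label{thm:time}
In each round TRIO uses at most three samples to predict and at most two to
update, all at points of $\Theta$. Its expected total number of operations and
membership tests is
\[
O\big(TD\log(BT)\big)+\poly\big(D,L,\log(\rho T)\big).
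\]
Version (a) has no other access to the labels. Version (b) also stores at most $M$
examples and evaluates their losses $\poly(D,\log(\rho T))$ times in expectation
over the whole run.
\end{theorem}

\subsection{Analysis}

Until the last step of the proof we assume that \eqref{eq:sketch}, \eqref{eq:est}
and \eqref{eq:fallback} always hold. The first lemma reduces a round with $K$
labels to a random round with three.

\begin{lemma}\label{lem:reduce}
Let $y',y''$ be independent samples at $\mu$, and use \eqref{eq:triple} with
$y=y_t$. For all $\theta\in\Theta$,
\[
\ell_t(\theta)+\log q_t(y_t)\ge-\frac2T+\E_{y',y''}\Big\{\E_s(u_s-u_s^2)
+\log\Big(\frac{e^{\ip{g',\theta-\mu}}+e^{\ip{g'',\theta-\mu}}}2
+e^{\Lambda(\theta)-L}\Big)\Big\}.
\]
In version (b) the same holds with $\hat b$ replaced by $\bar b(y_t)/2$ in
$\Lambda$.
\end{lemma}

The second lemma shows that the bias pays for the growth of $G$, at a cost that
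does not involve the true label. Let $\psi(x)=\int_0^x[z]\,dz$ be the Huber
function, and let
\[
\Psi(G)=\tfrac1a\,\E_s\psi(\ip{G,s})\ge0 .
\]

\begin{lemma}\label{lem:bias}
If $\norm{g'}_\pi\le1$ and $\norm{g''}_\pi\le1$, then
$\E_s(u_s-u_s^2)\ge\Psi(G+g)-\Psi(G)-\frac1{90}\norm v_\pi^2$.
\end{lemma}

Accordingly we give each active round a \emph{credit}, with $G$ taken before its
update:
\[
c_t=-1\ \text{ in a far round},\qquad
c_t=\Psi(G+g)-\Psi(G)-\tfrac\tau{90}\,\xi\ \text{ in a near round}.
\]
The third lemma shows that each of the three ways of completing an epoch yields a
net gain.

\begin{lemma}\label{lem:epoch}
Let $F$ and $C$ be the sums of $f_t$ and $c_t$ over the active rounds of an epoch
with distribution $\pi$. Then $C-\tau\log\E_\pi e^{-F/\tau}$ is at least
$1/(400a)$ if the epoch is complete, and at least $-1$ otherwise.
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:proofs}. A stage that uses up its
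$M$ epochs has gained enough to pay for a new stage that looks at half as many
rounds. This keeps the number of epochs small without increasing the regret.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\theta^*\in\Theta$. Let $\pi_0$ be uniform on $\Theta$, and let $Q$ be uniform
on $(1-\epsilon)\theta^*+\epsilon\Theta$ with $\epsilon=1/(4BT)$. Then
$\KL(Q\|\pi_0)=D\log(4BT)$. On the support of $Q$ all scores are within
$2B\epsilon$ of those of $\theta^*$, so $\E_Q\ell_t\le\ell_t(\theta^*)+1/T$. With
$r_t=-\log q_t(y_t)-\E_Q\ell_t$, we get $\Reg(\theta^*)\le1+\sum_tr_t$.

\emph{One round.} Let $\E_t$ denote expectation over the coins in steps 3--5 of an
active round. We claim that
\begin{equation}\label{eq:round}
r_t\le3/T-\E_t\big(c_t+\E_Qf_t\big).
\end{equation}
Fix $y',y''$ and the estimates, and consider the expression in braces in
Lemma~\ref{lem:reduce}. In version (b) we use the form with
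$\bar b(y_t)/2\ge\hat b$. In a far round the first term is at least $-1=c_t$ and
the second is at least $f_t(\theta)$. In a near round, Lemma~\ref{lem:bias} bounds
the first term below by $\Psi(G+g)-\Psi(G)-w^2/90$. Here $w\le20$, so
$\tau\E\xi=w^2$ unless $w^2<1/T$, and this bound is at least $\E_\xi c_t-1/T$. The
second term is at least
\[
\ip{g,\theta-\mu}+\log\cosh\tfrac12\ip{v,\theta-\mu}\ge\E_\xi f_t(\theta).
\]
Averaging over the samples, the estimates and $\theta\sim Q$ proves
\eqref{eq:round}.

\emph{One stage.} Suppose that stage $i$ is reached. Let $\mathcal A_i$ be its set
of active rounds, $n_i$ its number of complete epochs, and
$V=\sum_{t\in\mathcal A_i}f_t$. Over the epochs of the stage the normalizing
constants telescope, so by the Gibbs variational inequality,
\[
\sum_{\text{epochs}}-\tau\log\E_\pi e^{-F/\tau}
=-\tau\log\E_{\pi_0}e^{-V/\tau}\le\E_QV+\tau\KL(Q\|\pi_0).
\]
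Lemma~\ref{lem:epoch} now gives, on every run,
\[
\sum_{t\in\mathcal A_i}(c_t+\E_Qf_t)\ge\frac{n_i}{400a}-1-\tau D\log(4BT).
\]
Let $P_i$ be the probability that stage $i$ is reached. Reaching stage $i+1$ means
that $n_i=M$. The event $t\in\mathcal A_i$ is decided before step 3, so summing
\eqref{eq:round} yields
\[
\E\sum_{t\in\mathcal A_i}r_t\le\cR P_i-\frac M{400a}P_{i+1}\le\cR(P_i-2P_{i+1}).
\]

\emph{All stages.} The coin in step 2 is tossed after $r_t$ and the stage of round
$t$ are determined. Since $P_0=1$ and $P_i=0$ for $i>T$,
\[
\E\sum_{t=1}^Tr_t=\sum_{i\ge0}2^i\,\E\sum_{t\in\mathcal A_i}r_t
\le\cR\sum_{i\ge0}\big(2^iP_i-2^{i+1}P_{i+1}\big)=\cR .
\]

\emph{Failures.} We have analyzed the ideal learner that replaces every invalid
sketch or estimate by a valid one. A run computes at most $7T$ sketches and
estimates, and by Appendix~\ref{app:impl} each is invalid with conditional
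probability at most $\delta=1/(100BT^2)$. The real and ideal games can therefore be
coupled to agree except with probability $7T\delta$. In both games
$\mu\in\Theta$ and
\[
\tfrac14p_\mu(y)\le q_t(y)\le\tfrac32\max_{\theta\in\Theta}p_\theta(y).
\]
Any two models in $\Theta$ have likelihood ratio at most $e^{4B}$, so
$|\Reg(\theta^*)|\le6BT$. The two expected regrets differ by at most
$12BT\cdot7T\delta\le1$.
\end{proof}

\section{Applications}

\subsection{Linear Predictors and the Algebraic Dimension}
\label{sec:linear}

We return to the setting of \citet{akz}, scaled so that $\norm{x_t}\le1$. The
logits of a comparator are $Wx_t$, where $W\in\mathcal W\subset\R^{K\times d}$ has
rows of norm at most $B$, with $B\ge1$. Let $\mathcal W$ span a given subspace $S$
of dimension $D$. The learner must now output all $K$ logits.

Equip $S$ with the Frobenius inner product. Let $\Theta$ consist of the matrices
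in $S$ with rows of norm at most $B$, and let $\phi_t(k)$ be the projection of
$e_kx_t^\top$ onto $S$. The assumptions of Section~\ref{sec:setting} hold with
$\rho=B\sqrt K$.

\begin{corollary}\label{cor:linear}
There is a randomized learner with explicit logits whose expected regret against
each $W\in\mathcal W$ is $O(D\log^2(KT)\log(BT))$, and whose expected total
running time is
\[
O\big(TdK\log(BKT)\big)+dK\cdot\poly\big(D,\log(BKT)\big).
\]
Here $(x_t,y_t)$ may depend on all earlier rounds, but not on the learner's coins
in round $t$.
\end{corollary}

\begin{proof}
Run version (a) of TRIO. In each round draw one vector $s$, and output the
logarithm of the law of the prediction given $s$. The proof of
Lemma~\ref{lem:reduce} applies to each fixed $s$, and $y_t$ is independent of $s$.
So the lemma, and with it Theorem~\ref{thm:main}, holds for the loss averaged
over $s$.

Store $\mu$, the list and $G$ as $K\times d$ matrices. Within an epoch, features
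enter only through inner products with elements of $S$, so $e_kx_t^\top$ need not
be projected, and each inner product costs $O(dK)$. Put $p=p_\mu$, $z=sx_t$ and
$m_r(k)=\sum_jp(j)[z_j-z_k]^r$ for $r=1,2$. Then
\[
\E_{y',y''}u_s(k;y',y'')=\tfrac1a\Big([\ip{G,s}]\,m_1(k)
+40\Big(m_2(k)-\sum_jp(j)m_2(j)\Big)\Big).
\]
After sorting $z$, prefix sums of $p(j)$, $p(j)z_j$ and $p(j)z_j^2$ give all
$m_r(k)$ in time $O(K\log K)$. Converting between matrices and coordinates of $S$
costs $O(DdK)$ per vector, and is needed only between epochs.
\end{proof}

Soft labels are handled by passing the learner a class drawn from the label, since
the loss is linear in the label.

For Algorithm~\ref{alg:simple}, the distribution \eqref{eq:choice} is
\[
q_t(k)=p(k)\Big(1+n_k-\sum_jp(j)n_j\Big),\qquad
n_k=\norm{\phi_t(k)-\E_p\phi_t}^2_{A_{t-1}^{-1}},\qquad p=p_{\mu_t}.
\]
It takes time $O(DK(d+D))$ to compute, and $O(d^2K^2)$ when $S=\R^{K\times d}$.
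Theorem~\ref{thm:simple} bounds the regret by $O(KB^2+(B+\log K)D\log T)$. If $D<K$,
use instead the inner product whose unit ball is the John ellipsoid of $\Theta/B$.
The features still have norm at most one and $\rho=B\sqrt D$, so the first term
becomes $DB^2$.

\subsection{Structured Prediction}

In a linear-chain conditional random field on sequences of length $n$, $\log K$
is of order $n$, and one pass of dynamic programming gives both the partition
function and exact samples. Version (b) has regret $O(D\log^2T\log(BT))$ with at
most one pass per round and $\poly(D,\log(\rho T))$ further passes in expectation.

If labels are perfect matchings of a bipartite graph and features are sums over
edges, the partition function is a permanent, and only approximate samplers are
available \citep{jsv}. These suffice for version (a). Suppose each sample has total
variation error $\delta_0=1/(24BKT^2)$. The predicted probabilities are at least
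$1/(KT)$ and move by at most $3\delta_0$, so the total loss changes by at most
$6KT^2\delta_0$. The negative samples can be coupled with exact ones except with
probability $2T\delta_0$, which costs at most $24BT^2\delta_0$ as in the last step
of Theorem~\ref{thm:main}. The regret bound grows by at most $2$.

\subsection{Online-to-Batch Conversion}

Given $T$ i.i.d.\ examples, run TRIO and keep its state at the start of a uniformly
random round. This state defines a distribution over labels for every input. By
the usual argument \citep{ccg}, its expected log loss exceeds that of the best
$\theta\in\Theta$ by at most $(\cR+2)/T$. Thus one pass with two negative samples
per example gives excess risk $\tilde O(D/T)$. The model may be misspecified, and
no lower bound on the Fisher information is needed.

\section{Conclusion and Future work}

We have shown that two negative samples per round suffice for regret nearly linear
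in the algebraic dimension and polylogarithmic in the horizon, the norm and the
number of classes. Two questions remain. The first is whether the bound of version
(b) can be reached from samples alone at the same cost. The second is whether
log-concave sampling can be replaced by rank-one updates, which could make TRIO as
easy to run as Algorithm~\ref{alg:simple}.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2022)]{akz} N.~Agarwal, S.~Kale, and J.~Zimmert.
Efficient methods for online multiclass logistic regression. \emph{ALT}, 2022.
arXiv:2110.03020.
\bibitem[Bai et~al.(2026)]{nons} H.~Bai, Y.~Zhang, and L.~Zhang. Online Newton
Step without Mahalanobis projections. arXiv:2612.36679, 2026.
\bibitem[Bengio and Sen\'ecal(2008)]{bengio} Y.~Bengio and J.-S.~Sen\'ecal.
Adaptive importance sampling to accelerate training of a neural probabilistic
language model. \emph{IEEE Trans. Neural Networks}, 2008.
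\bibitem[Bertsimas and Vempala(2004)]{bv} D.~Bertsimas and S.~Vempala. Solving
convex programs by random walks. \emph{J. ACM}, 2004.
\bibitem[Burda et~al.(2016)]{iwae} Y.~Burda, R.~Grosse, and R.~Salakhutdinov.
Importance weighted autoencoders. \emph{ICLR}, 2016.
\bibitem[Cesa-Bianchi et~al.(2004)]{ccg} N.~Cesa-Bianchi, A.~Conconi, and
C.~Gentile. On the generalization ability of on-line learning algorithms.
\emph{IEEE Trans. Inf. Theory}, 2004.
\bibitem[Cesa-Bianchi et~al.(2005)]{cls} N.~Cesa-Bianchi, G.~Lugosi, and
G.~Stoltz. Minimizing regret with label efficient prediction. \emph{IEEE Trans.
Inf. Theory}, 2005.
\bibitem[Cherapanamjeri and Nelson(2020)]{cn} Y.~Cherapanamjeri and J.~Nelson. On
adaptive distance estimation. \emph{NeurIPS}, 2020.
\bibitem[Cohen et~al.(2016)]{cmp} M.~B.~Cohen, C.~Musco, and J.~Pachocki. Online
row sampling. \emph{APPROX}, 2016.
\bibitem[Di~Gennaro et~al.(2026)]{dcz} F.~Di~Gennaro, S.~Chakraborty, and
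N.~Zhivotovskiy. Efficient logistic regression with mixture of sigmoids.
arXiv:2604.02920, 2026.
\bibitem[Foster et~al.(2018)]{foster} D.~J.~Foster, S.~Kale, H.~Luo, M.~Mohri, and
K.~Sridharan. Logistic regression: The importance of being improper. \emph{COLT},
2018.
\bibitem[Geyer and Thompson(1992)]{geyer} C.~J.~Geyer and E.~A.~Thompson.
Constrained Monte Carlo maximum likelihood for dependent data. \emph{J. Royal
Stat. Soc. B}, 1992.
\bibitem[Gutmann and Hyv\"arinen(2010)]{nce} M.~Gutmann and A.~Hyv\"arinen.
Noise-contrastive estimation: A new estimation principle for unnormalized
statistical models. \emph{AISTATS}, 2010.
\bibitem[Hazan et~al.(2007)]{ons} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic
regret algorithms for online convex optimization. \emph{Machine Learning}, 2007.
\bibitem[Hazan et~al.(2014)]{hkl} E.~Hazan, T.~Koren, and K.~Y.~Levy. Logistic
regression: Tight bounds for stochastic and online optimization. \emph{COLT}, 2014.
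\bibitem[Hinton(2002)]{hinton} G.~E.~Hinton. Training products of experts by
minimizing contrastive divergence. \emph{Neural Computation}, 2002.
\bibitem[Jerrum et~al.(2004)]{jsv} M.~Jerrum, A.~Sinclair, and E.~Vigoda. A
polynomial-time approximation algorithm for the permanent of a matrix with
nonnegative entries. \emph{J. ACM}, 2004.
\bibitem[J\'ez\'equel et~al.(2020)]{aioli} R.~J\'ez\'equel, P.~Gaillard, and
A.~Rudi. Efficient improper learning for online logistic regression. \emph{COLT},
2020.
\bibitem[J\'ez\'equel et~al.(2021)]{gaf} R.~J\'ez\'equel, P.~Gaillard, and
A.~Rudi. Mixability made efficient: Fast online multiclass logistic regression.
\emph{NeurIPS}, 2021.
\bibitem[Kakade and Ng(2005)]{kakadeng} S.~M.~Kakade and A.~Y.~Ng. Online bounds
for Bayesian algorithms. \emph{NIPS 17}, 2005.
\bibitem[Kot{\l}owski et~al.(2010)]{flat} W.~Kot{\l}owski, P.~Gr\"unwald, and
S.~de~Rooij. Following the flattened leader. \emph{COLT}, 2010.
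\bibitem[Lafferty et~al.(2001)]{crf} J.~Lafferty, A.~McCallum, and F.~Pereira.
Conditional random fields: Probabilistic models for segmenting and labeling
sequence data. \emph{ICML}, 2001.
\bibitem[Lov\'asz and Vempala(2006)]{lv06} L.~Lov\'asz and S.~Vempala. Fast
algorithms for logconcave functions: Sampling, rounding, integration and
optimization. \emph{FOCS}, 2006.
\bibitem[Lov\'asz and Vempala(2007)]{lv07} L.~Lov\'asz and S.~Vempala. The
geometry of logconcave functions and sampling algorithms. \emph{Random Structures
\& Algorithms}, 2007.
\bibitem[Vershynin(2018)]{hdp} R.~Vershynin. \emph{High-Dimensional Probability}.
Cambridge University Press, 2018.
\bibitem[Wang et~al.(2026)]{lightons} Y.-H.~Wang, P.~Zhao, and Z.-H.~Zhou. A
simple, optimal and efficient algorithm for online exp-concave optimization.
\emph{COLT}, 2026.
\bibitem[Zinkevich(2003)]{ogd} M.~Zinkevich. Online convex programming and
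generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Preliminaries}

Every $f_t$ is convex, so every $\pi$ is log-concave, and so are its
one-dimensional marginals. We use two published facts.

\begin{fact}[{\citealp[Section 5]{lv07}}]\label{fact:1d}
Let $X$ be a real log-concave random variable with mean $0$ and variance $1$. Its
density is at most $1$, $\Pr(X\ge0)\ge1/e$, and $\Pr(|X|>x)\le e^{1-x}$ for all
$x\ge0$.
\end{fact}

\begin{fact}[\citealp{lv06,lv07}]\label{fact:lv}
Let $U$ be convex and $H$-Lipschitz on $\Theta$, where $H\ge1$, and let
$0<\delta<\frac12$. Each of the following takes $\poly(D,\log(\rho H/\delta))$
operations, membership tests and evaluations of $U$:
(i) drawing a point of $\Theta$ whose law is within total variation $\delta$ of the
density proportional to $e^{-U}$;
(ii) estimating $\int_\Theta e^{-U}$ within a factor $1.1$, with probability
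$1-\delta$.
\end{fact}

\begin{lemma}\label{lem:lc}
Let $\pi$ be log-concave and let $\mu$ satisfy \eqref{eq:sketch}. Then
\begin{align}
\Pr_\pi\big(\ip{z,\theta-\mu}\ge h\norm z_\pi/10\big)&\ge1/4
&&\text{for all }z,\label{eq:anti}\\
\tfrac\tau2\log\E_\pi e^{-2\ip{z,\theta-\mu}/\tau}&\le50/a^2
&&\text{if }\norm z_\pi\le2.\label{eq:mgf}
\end{align}
\end{lemma}

\begin{proof}
Assume $z\ne0$. Write $\ip{z,\theta-\mu}=h\norm z_\pi X+\beta$, with $X$ as in
Fact~\ref{fact:1d} and $|\beta|\le\norm z_\pi/a^2$. We have
$\Pr(X\ge\frac19)\ge\frac1e-\frac19\ge\frac14$ and $\frac h9-a^{-2}\ge\frac h{10}$,
which gives \eqref{eq:anti}. The tail bound implies $\E|X|^k\le e\,k!$. Hence
$\E e^{\lambda X}\le1+2e\lambda^2\le e^{6\lambda^2}$ for $|\lambda|\le\frac12$.
With $\lambda=-2h\norm z_\pi/\tau$, the left side of \eqref{eq:mgf} is at most
$|\beta|+12h^2\norm z_\pi^2/\tau\le(2+48)/a^2$.
\end{proof}

\section{Omitted proofs}
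\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
We first prove a quadratic lower bound of the kind used by \citet{akz} and
\citet{gaf}. Write $\mu=\mu_t$ and $X=\log(p_\theta/p_\mu)$, so that
$X\ge\log p_\theta\ge-(\Gamma-2)$. For $x\ge-c$ and $c\ge0$ we have
$e^x-1-x\ge x^2/(2+c)$. Therefore
\[
\ell_t(\theta)-\ell_t(\mu)-\ip{\nabla\ell_t(\mu),\theta-\mu}
=\KL(p_\mu\|p_\theta)=\E_{p_\mu}(e^X-1-X)
\ge\frac{\Var_{p_\mu}X}\Gamma=\frac{\E\ip{v_t,\theta-\mu}^2}{2\Gamma}.
\]
Expanding the update of $\mu_t$ gives the identity
\[
\ip{g_t,\mu_t-\theta}-\frac{\ip{v_t,\theta-\mu_t}^2}{2\Gamma}
=\tfrac12\norm{\mu_t-\theta}^2_{A_{t-1}}-\tfrac12\norm{\mu_{t+1}-\theta}^2_{A_t}
+\tfrac12\norm{g_t}^2_{A_t^{-1}} .
\]
Since $g_t$ is unbiased and $A_t\succeq A_{t-1}$,
\[
\E\sum_t\big(\ell_t(\mu_t)-\ell_t(\theta)\big)
\le4\rho^2+\tfrac12\E\sum_t\norm{g_t}^2_{A_{t-1}^{-1}} .
\]
The bias has the form $u=P-N$ with $0\le P,N\le\frac12$. So $u^2\le(P+N)/2$ and
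$u-u^2\ge P/2-3N/2$. By \eqref{eq:choice} and \eqref{eq:log},
\[
-\log q_t(y_t)-\ell_t(\mu_t)\le
\E_{y',y''}\Big(-\tfrac12\norm{g_t}^2_{A_{t-1}^{-1}}
+\tfrac98\norm{v_t}^2_{A_{t-1}^{-1}}\Big).
\]
When the two bounds are added, the terms in $g_t$ cancel. Finally,
$\lambda_t=\norm{v_t}^2_{A_{t-1}^{-1}}/\Gamma$ is at most $\frac14$, so
\[
\sum_t\lambda_t\le\tfrac98\sum_t\log(1+\lambda_t)
=\tfrac98\log\frac{\det A_T}{\det A_0}\le\tfrac98D\log(1+T).
\]
The regret bound follows since $(9/8)^2\le2$. The Sherman--Morrison formula
maintains $A_t^{-1}$ in $O(D^2)$ operations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Let $\bar u=\E_{s,y',y''}u_s(y_t;y',y'')$. By \eqref{eq:choice} and
$(1-1/T)(1+\bar u)\le2$,
\[
q_t(y_t)=\Big(1-\frac1T\Big)(1+\bar u)\,p_\mu(y_t)+\frac{b(y_t)}T
\ge\Big(1-\frac1T\Big)(1+\bar u)\Big(p_\mu(y_t)+\frac{b(y_t)}{2T}\Big).
\]
The ratio of the partition functions at $\theta$ and $\mu$ is
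$\E_{y'\sim p_\mu}e^{\ip{\phi(y'),\theta-\mu}}$. Hence
\[
\frac{p_\mu(y_t)}{p_\theta(y_t)}
=\E_{y',y''}\frac{e^{\ip{g',\theta-\mu}}+e^{\ip{g'',\theta-\mu}}}2 .
\]
Divide the first display by $p_\theta(y_t)$, apply \eqref{eq:fallback} and take
logarithms. For the three factors use, in order, $\log(1-1/T)\ge-2/T$, then
\eqref{eq:log}, and then Jensen's inequality. In version (b), the argument applies
to every fixed $\hat b\le\bar b(y_t)/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Put $x'=\ip{g',s}$, $x''=\ip{g'',s}$, $x=\ip{v,s}$ and $\gamma=[\ip{G,s}]$. Let
$m=\gamma([x']+[x''])/2$ and $\sigma^2=\norm{g'}_\pi^2+\norm{g''}_\pi^2$.

The derivative of $\psi$ is $[\cdot]$, which is $1$-Lipschitz, and
$|z-[z]|\le z^2/4$ for real $z$. Thus
\[
\psi(\ip{G+g,s})-\psi(\ip{G,s})
\le\gamma\,\frac{x'+x''}2+\frac{x'^2+x''^2}4
\le m+\frac38(x'^2+x''^2).
\]
By \eqref{eq:sketch}, $a(\Psi(G+g)-\Psi(G))\le\E_sm+10\sigma^2$.

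Next, $a|u_s|\le20.5\,|[x']|+20.5\,|[x'']|+40\,|[x]|$. Since
$2\cdot20.5^2+40^2\le a$, the Cauchy--Schwarz inequality gives
$au_s^2\le[x']^2+[x'']^2+[x]^2$. So
\[
a(u_s-u_s^2)\ge m+19\big([x']^2+[x'']^2\big)-41[x]^2 .
\]
Because $\norm{g'}_\pi,\norm{g''}_\pi\le1$, the last condition in
\eqref{eq:sketch} gives $\E_s([x']^2+[x'']^2)\ge\frac34\sigma^2$. The second gives
$\E_s[x]^2\le25\norm v_\pi^2$. Therefore
\[
a\,\E_s(u_s-u_s^2)\ge\E_sm+14\sigma^2-1025\norm v_\pi^2 .
\]
Compare the two bounds and use $1025/a\le1/90$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Let $G$ denote its value at the end of the epoch. Before each round of the epoch
the running sum has $\pi$-norm at most $1$, and a near round adds a vector of
$\pi$-norm at most $1$. So $\norm G_\pi\le2$.

Write $F(\theta)=\ip{G,\theta-\mu}+H(\theta)$. Here $H$ is the last $f_t$ if the
epoch ends with a far round, the $\log\cosh$ term if it ends with $\xi=1$, and zero
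otherwise. Let $J=-\frac\tau2\log\E_\pi e^{-2H/\tau}$. By the Cauchy--Schwarz
inequality and \eqref{eq:mgf},
\[
C-\tau\log\E_\pi e^{-F/\tau}\ge C+J-50/a^2 .
\]
The increments of $\Psi$ in $C$ sum to $\Psi(G)\ge0$. In an incomplete epoch,
$C\ge0$ and $J=0$, which proves the claim. For a complete epoch it is enough to
show $C+J\ge3/(800a)$, because $50/a^2\le1/(800a)$.

\emph{Case 1: the last round is far.} Then $C\ge-1$ and $\norm{g'}_\pi>1/10$. Let
\[
Y=\big(e^L\max\{1,e^{-\Lambda}\}\big)^{2/\tau}\ge1 .
\]
Since $H\ge\Lambda-L$, we have $e^{-2H/\tau}\le Y$ everywhere. By Jensen's
inequality and \eqref{eq:fallback},
$\E_\pi Y\le(9e^L)^{2/\tau}\le1+4(L+3)/\tau$. By \eqref{eq:anti}, the event
$H\ge h/100-1\ge h/200$ has probability at least $\frac14$. On this event
$e^{-2H/\tau}\le1-h/(200\tau)\le Y-h/(200\tau)$. Hence
\[
\E_\pi e^{-2H/\tau}\le1+\frac{4(L+3)}\tau-\frac h{800\tau},
\qquad\text{so}\qquad
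J\ge\frac h{1600}-2(L+3)\ge2 .
\]

\emph{Case 2: the last round has $\xi=1$.} Then $C\ge-\tau/90$ and $H\ge0$. By
\eqref{eq:anti}, $\ip{v,\theta-\mu}\ge hw/100$ with probability at least $\frac14$.
For $x\ge0$ we have $\log\cosh x\ge\frac13\min\{x^2,x\}$. As $w\le20$ and
$h\ge10^5$, this gives $\log\cosh(hw/200)\ge w^2$. So $H\ge\tau$ with probability
at least $\frac14$, and
\[
J\ge-\tfrac\tau2\log\big(\tfrac34+\tfrac14e^{-2}\big)\ge\tau/9 .
\]

\emph{Case 3: neither holds, and $\est(G)>1$.} Then $J=0$ and $\norm G_\pi>1/10$.
By \eqref{eq:sketch},
\[
C=\Psi(G)\ge\frac3{4a}\,\psi\Big(\frac1{10}\Big)=\frac3{800a}.\qedhere
\]
\end{proof}

\section{Efficient Implementation of Algorithm~\ref{alg:trio}}
\label{app:impl}

This section constructs the subroutines and proves Theorem~\ref{thm:time}. Let
$\delta=1/(100BT^2)$, and let $\poly$ stand for $\poly(D,L,\log(\rho T))$.

\paragraph{The function $V$.}
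All affine terms of $V$ are merged into one. There are at most $M$ other terms,
one per epoch. Each is described by $O(D)$ numbers and, for a far round of version
(b), one stored example. So $V$ can be evaluated with $O(MD)$ operations and at
most $M$ loss evaluations. Each $\ell_t$ is $2$-Lipschitz, and $\log\cosh$ terms
are added only if $w^2\ge1/T$. Hence $V/\tau$ is $O(T^2)$-Lipschitz, and
Fact~\ref{fact:lv} applies to $V/\tau$ and to $V/\tau+\ell_t$.

\paragraph{Sketches.}
Draw $n$ independent points using Fact~\ref{fact:lv}, each with total variation
error $\delta/(3n)$. Except with probability $\delta/3$ they can be coupled with
exact draws from $\pi$. Let $\mu\in\Theta$ be their mean and $\hat\Sigma$ their
covariance. In coordinates where $\pi$ is isotropic, every coordinate has the
exponential tail of Fact~\ref{fact:1d}. By truncation and Hoeffding's inequality,
some $n=\poly$ makes all empirical first and second moments accurate to within
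$1/(a^2hD)$, except with probability $\delta/3$. This gives the first condition in
\eqref{eq:sketch}, and also
$0.81\,\mathrm{Cov}_\pi\preceq\hat\Sigma\preceq1.21\,\mathrm{Cov}_\pi$.

Now draw $N=O(D+\log(1/\delta))$ standard Gaussian vectors $\zeta_j$. Except with
probability $\delta/3$, all unit vectors $e$ satisfy
\[
\frac1N\sum_j\ip{e,\zeta_j}^2\le1.2,\qquad
\frac1N\big|\{j:|\ip{e,\zeta_j}|\ge0.3\}\big|\ge\frac34 .
\]
The first is the usual bound on the norm of a Gaussian matrix. The second is
uniform convergence over slabs, which have VC dimension $O(D)$, for an event of
probability above $0.76$. See \citet[Chapters 4 and 8]{hdp} for both. The vectors
$s_j=\frac4hP\zeta_j$, where $PP^\top=\hat\Sigma$, satisfy the remaining
conditions in \eqref{eq:sketch}, since $16\cdot1.21\cdot1.2\le25$ and
$4\cdot0.9\cdot0.3\ge1$.

\paragraph{Estimates.}
By \eqref{eq:sketch} and Markov's inequality, each of the events
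$|\ip{z,s}|<\norm z_\pi$ and $|\ip{z,s}|>10\norm z_\pi$ has probability at most
$\frac14$. The median of $m$ new draws violates \eqref{eq:est} with probability at
most $2e^{-m/8}$, which is below $\delta$ for some odd $m=O(\log(BT))$. Since
\eqref{eq:sketch} holds for all $z$, the vector $z$ may depend on the list.

\paragraph{The fallback of version (b).}
Let $\delta_1=(4B)^{-D}/(2e)$. To draw from $b$, pick $\pi$ or $\pi_0$ with equal
probability, draw $\theta$ from it with total variation error $\delta_1$, and
return a sample at $\theta$. To see that $b\ge\bar b/2$, fix $y$ and let
$p^*=\max_{\theta\in\Theta}p_\theta(y)$. Shrinking $\Theta$ by the factor $1/(4B)$
towards the maximizer gives a set on which $p_\theta(y)\ge p^*/e$. So
$\E_{\pi_0}p_\theta(y)\ge2\delta_1p^*$, and
\[
2b(y)\ge\bar b(y)+\E_{\pi_0}p_\theta(y)-2\delta_1p^*\ge\bar b(y).
\]
The estimate $\hat b$ is computed only in far rounds. We have
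$\bar b(y_t)=\int_\Theta e^{-V/\tau-\ell_t}\big/\int_\Theta e^{-V/\tau}$, with $V$
as at the opening of the epoch. Estimate each integral within a factor $1.1$ with
failure probability $\delta/2$, and let $\hat b$ be a quarter of their ratio.

\paragraph{Total cost.}
The stages $i<\lceil\log_2T\rceil$ have at most $M$ epochs each. All later stages
together have at most one active round in expectation. The expected number of
epochs is therefore at most $M\lceil\log_2T\rceil+2$, and each needs one sketch and
at most one estimate $\hat b$, at cost $\poly$. The fallback is drawn once in
expectation over the run, also at cost $\poly$. The rest of a round consists of at
most five samples and $O(m)$ operations on vectors in $\R^D$. This proves
Theorem~\ref{thm:time}. \qed

\end{document}
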